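\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Elephant-Reinforced Spiking Networks with Weak Leakage:\\
a Window of Persistent Activity and its Nucleation Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spiking network with Elephant-reinforced thresholds of Najman,
Papageorgiou and da Silveira on an infinite transitive graph $G$ of finite
degree. There is no external input, and all neurons start in the same active
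state with reinforcement $+1$. We identify $p_G\in[3/4,1)$ such that, for memory
parameter $p\le3/4$ or $p>p_G$, every neuron fires finitely often at every
positive leakage rate. For $3/4<p<p_G$ and small leakage, the potentials converge
to an active stationary law which does not depend on the strength of the
reinforcement. This window is nonempty exactly when the site percolation
threshold $\rho_c$ of $G$ is below $1/2$, which on $\ZZ^d$ means $d\ge3$. In that
case, for small leakage and $p\downarrow3/4$, the spike count of a neuron up to
time $t$ passes from order one to order $t$ when $(4p-3)\log\log t$ crosses
$-\log\cos(\pi\rho_c)$. With the number of neurons in place of $t$, the same
threshold separates polynomial from exponential extinction times on tori of
dimension $d\ge3$.
\end{abstract}

\section{Introduction}

A neuron that has fired many times is usually harder to excite, and the effect
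can last far longer than the membrane time constant \cite{BH,Poz}. In a recurrent
network this adaptation competes with the mutual excitation that keeps activity
alive. It is natural to ask which of the two prevails when the effect of a spike
on the threshold is never forgotten.

Without adaptation there is a satisfactory answer within the framework of Galves
and L\"ocherbach \cite{GL}. Ferrari, Galves, Grigorescu and L\"ocherbach
\cite{FGGL} proved that leaky spiking neurons on $\ZZ$ remain active when the
leakage rate is small and fall silent when it is large. Extinction times of the
finite systems were studied in \cite{And,RNA}, and trees in \cite{Nas}. The proof
in \cite{FGGL} rests on additivity and duality.

The Elephant random walk \cite{ST} is a basic model of permanent memory. It
repeats a uniformly chosen past step with probability $p$ and reverses it
otherwise. It is diffusive for $p<3/4$ and superdiffusive for $p>3/4$
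\cite{BB,Ber}. In the latter case it escapes to infinity in a random direction
\cite{GLR}. Its zeros are analysed in \cite{Bert,Fang,Tri}.

Papageorgiou \cite{Pap} brought this kind of memory into Galves--L\"ocherbach
networks. Najman, Papageorgiou and da Silveira \cite{NPS} then gave each neuron an
Elephant walk $S$, which steps whenever the neuron fires and sets its threshold
to $\alpha S^+$. They proved that all invariant laws of the replica mean-field
process are silent, because the spike counter can only increase. Their
simulations on a ring show less activity as $p$ or $\alpha$ grows. Neither
finding decides whether such a network can stay active forever, and they name
stationary limits of the potentials alone as a direction for further study.

The present article addresses this question for the interacting network itself,
on any infinite transitive graph $G$ of finite degree. We start, as in the
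undriven simulations of \cite{NPS}, from identical active neurons with $S=1$. Let
$\rho(p)$ be the probability that the walk escapes to $-\infty$, and let $\rho_c$
be the site percolation threshold of $G$. The function $\rho$ vanishes for
$p\le3/4$, jumps to $1/2$ immediately above $3/4$, and then decreases to $0$. Let
$p_G$ be the point where it falls below $\rho_c$, with $p_G=3/4$ if
$\rho_c\ge1/2$. For $p\le3/4$ and for $p>p_G$, every neuron fires finitely often,
however weak the leakage and the reinforcement (Theorem~\ref{thm:silent}). For
\[
\boxed{3/4<p<p_G}
\]
and small leakage, the potentials converge to an active stationary law, which we
identify and which is the same for all $\alpha$ (Theorem~\ref{thm:active}). On
$\ZZ^d$ the window is nonempty exactly when $d\ge3$. There, increasing the memory
first switches the network on, discontinuously, and later switches it off.

We also find how long the activity takes to appear. Suppose that $\rho_c<1/2$,
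that the leakage is small, and that $p\downarrow3/4$ with
$(4p-3)\log\log t\to\lambda>0$. If $\lambda$ is smaller than
\[
\boxed{\lambda_G=-\log\cos(\pi\rho_c),}
\]
the number of spikes of a neuron up to time $t$ stays bounded in probability. If
$\lambda>\lambda_G$, its mean is asymptotic to a positive multiple of $t$, which
we determine. On a torus with $n$ neurons in dimension $d\ge3$, the same threshold
for $(4p-3)\log\log n$ separates polynomial from exponential extinction times
(Theorem~\ref{thm:torus}).

The mechanism is as follows. A neuron whose walk escapes to $-\infty$ would end
with threshold zero, but it must first be driven over the maximum of its walk. A
barrier of height $h$ takes a time exponential in $h$ to cross, and near $p=3/4$
the initial activity dies long before that. However, a rare group of neurons
without barriers stays active for a time exponential in its size. If it is large
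enough, it drives its neighbours over their barriers and keeps growing. By time
$t$ it can use barriers up to about $\log t$, and an arcsine law gives the density
of the corresponding neurons.

Several ingredients have predecessors. Survival despite a reduced rate of
\emph{first} infection is known for contact processes \cite{DS,Sta}. The use of
one-dimensional survival to control a contact process on a general graph appears
in \cite{SS,MMVY}. Sharp thresholds caused by rare growing droplets are familiar
from bootstrap percolation \cite{AL,Hol}. Here the barriers are unbounded, they
are generated by the activity itself, and the dynamics are not additive.

\section{The reinforced network on a transitive graph}

\subsection{Model and graphical construction}

Let $G$ be an infinite connected vertex-transitive graph of finite degree $D$.
Fix a vertex $o$ and let $B_R$ be the ball of radius $R$ around it, so that
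$|B_R|\le D^{2R}$. We write $\partial A$ for the outer vertex boundary of $A$.

Neuron $x$ has a potential $V_x\in\{0,1,\dots\}$, a reinforcement variable $S_x$
and a counter $K_x$. Leakage resets $V_x$ to $0$ at rate $\gamma$. The neuron
fires at rate
\[
f_x=\mathbf 1_{\{V_x>\alpha S_x^+\}},
\]
and is called \emph{active} when $f_x=1$. A spike resets $V_x$ to $0$, adds one to
the potential of every neighbour, and replaces $(S_x,K_x)$ by $(S_x\pm1,K_x+1)$
with probabilities $\frac12\pm\frac{2p-1}{2}\frac{S_x}{K_x}$. These are the rules
of \cite{NPS}. We always assume $\alpha>0$, $\gamma>0$, $p\in[0,1]$ and
\begin{equation}\label{eq:init}
V_x(0)=v_0>\alpha,\qquad S_x(0)=K_x(0)=1\qquad\text{for all }x.
\end{equation}
If $v_0\le\alpha$, no neuron ever fires.

Attach to each $x$, independently, a Poisson process of \emph{firing marks} of
rate $1$ and one of \emph{leak marks} of rate $\gamma$, both on $\mathbb R$, and an
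Elephant walk $(Z^x_k)_{k\ge1}$ with $Z^x_1=1$. Set $S_x(t)=Z^x_{K_x(t)}$, and let
$x$ fire at a firing mark when it is active. The expected number of time-ordered
chains of $R$ firing marks at successively adjacent vertices, issued from a given
vertex within a time $s$, is
\begin{equation}\label{eq:speed}
(Ds)^R/R!.
\end{equation}
Hence the state of $x$ at time $t$ depends on finitely many marks, and the process
is well defined. Let $\cF_t$ be generated by all the walks and by the marks up to
time $t$. Put
\[
N_x(t)=K_x(t)-1,\qquad N_A(t)=\sum_{x\in A}N_x(t),\qquad \beta(t)=\EE f_o(t).
\]
Then $\EE N_o(t)=\int_0^t\beta(u)\,du\le t$. Positive constants $c,C$ may change
from line to line.

Let $\theta(\rho)$ be the probability that the cluster of $o$ is infinite in
Bernoulli site percolation of density $\rho$, and let $\rho_c>0$ be the critical
density. For $\rho<\rho_c$ there is $\mu>0$ such that
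\begin{equation}\label{eq:AV}
\PP(\text{the cluster of $o$ has at least $s$ vertices})\le e^{-\mu s},
\qquad s=1,2,\dots,
\end{equation}
by \cite[Theorem 3]{AV}. The function $\theta$ is continuous on $(\rho_c,1]$
\cite{Sch,HPS}. On $\ZZ^d$ one has $\rho_c\ge1/2$ for $d\le2$ \cite{Gri} and
$\rho_c<1/2$ for $d\ge3$ \cite{CR}.

\subsection{The diluted memoryless network}

In the network \emph{diluted to} a set $A$, the neurons of $A$ have threshold zero
and the others never fire. We use its dual process, as in \cite{FGGL}. The
\emph{dual} from $(o,t)$ starts from the set $\{o\}\cap A$ and reads the marks
backward from time $t$. A leak mark at $y$ removes $y$. A firing mark at $y\in A$
inserts $y$ if some neighbour of $y$ is in the set, and removes $y$ otherwise.

Let $\eta^A_s(t)$ be the indicator that the dual is nonempty at time $t-s$. A check
at each mark shows that $\eta^A_s(t)$ is the firing intensity of $o$ at time $t$
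in the diluted network started at time $t-s$ with all potentials equal to one. It
decreases to a limit $\eta^A_\infty(t)$ as $s\to\infty$. A potential is determined
by the nearby spikes since its last leak mark. These networks therefore converge,
as their starting time tends to $-\infty$, to a stationary process
$\overline V^A$.

When $A$ is a Bernoulli set of density $\rho$, independent of the marks, write
\[
\beta_s(\rho)=\EE\,\eta^A_s(t),\qquad
\beta_\infty(\rho)=\lim_{s\to\infty}\beta_s(\rho).
\]
The dual increases with $A$, and \eqref{eq:speed} bounds the probability that it
leaves $B_R$ within time $s$. Thus $\beta_s$ is continuous for $s<\infty$. The dual
stays in the cluster of $o$ and dies out if this cluster is finite, so
$\beta_\infty\le\theta$.

\section{The reinforcement walk}

For $h\ge2$, call a walk $Z$, or the neuron carrying it,
\begin{itemize}
\item \emph{$h$-tonic} if $Z_k\le h$ for all $k$ and $Z_k\le0$ for all $k\ge h^3$;
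\item \emph{$h$-low} if $Z_k\le h$ for all $k\le e^{\sqrt h}$.
\end{itemize}
Denote the probabilities of these events by $\rho_h$ and $\bar\rho_h$. An
$h$-tonic walk is $h'$-low for every $h'\ge h$. Define
\[
\rho(p)=\PP(Z_k\to-\infty),\qquad
\varphi(\lambda)=\frac1\pi\arccos(e^{-\lambda}).
\]

For $p>3/4$, put $a=2p-1$ and $\eps=4p-3$. Then $Z_k/k^a$ has an almost sure limit
\cite{Ber}, which is almost surely nonzero \cite[Theorem 1.3]{GLR}; for $p=1$,
simply $Z_k=k$. Let $g_k=\Gamma(k+a)/\Gamma(k)$, so that $g_k\asymp k^a$ and
$g_k=k^a(1+O(1/k))$, uniformly in $p>3/4$. As in \cite{Ber}, $M_k=Z_k/g_k$ is a
martingale with
\begin{equation}\label{eq:mart}
|M_{k+1}-M_k|\le\frac2{g_{k+1}},\qquad
\EE\bigl[(M_{k+1}-M_k)^2\mid Z_1,\dots,Z_k\bigr]
=\frac{1-a^2Z_k^2/k^2}{g_{k+1}^2}\le\frac{C}{k^{1+\eps}}.
\end{equation}

\subsection{An arcsine law for the barriers}

Part (b) below is a near-critical relative of the last-zero laws in
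\cite{Fang,Tri}.

\begin{proposition}\label{prop:arcsine}
\emph{(a)} For fixed $p$, both $\rho_h$ and $\bar\rho_h$ tend to $\rho(p)$ as
$h\to\infty$. Moreover, $\rho(p)=0$ for $p\le3/4$.

\emph{(b)} If $p\downarrow3/4$, $h\to\infty$ and
$(4p-3)\log h\to\lambda\in[0,\infty)$, then both $\rho_h$ and $\bar\rho_h$ tend to
$\varphi(\lambda)$.
\end{proposition}

\begin{proof}
Let $W$ be a standard Brownian motion. L\'evy's arcsine law gives
\begin{equation}\label{eq:levy}
\PP(W\le0\text{ on }[u,v])=\PP(W<0\text{ on }[u,v])=\frac1\pi\arcsin\sqrt{u/v},
\qquad0<u<v.
\end{equation}

(a) For $p>3/4$, both indicators converge almost surely to that of
$\{Z_k\to-\infty\}$. For $p\le3/4$ we use the functional limit theorems of
\cite[Theorems 1 and 2]{BB}. If $p<3/4$, then $Z_{\lfloor ns\rfloor}/\sqrt n$
converges to a positive multiple of $s^{2p-1}W(s^{3-4p})$. If $p=3/4$, then
$Z_{\lfloor n^s\rfloor}/\sqrt{n^s\log n}$ converges to $W(s)$. Take
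$n=\lfloor e^{\sqrt h}\rfloor$. In both cases
$\limsup\bar\rho_h\le\PP(W\le0\text{ on }[u,1])$ for every $u\in(0,1)$, so
$\bar\rho_h\to0$. A walk tending to $-\infty$ is $h$-low for all large $h$, and
hence $\rho(p)=0$.

(b) Put $Y(s)=M_{\lfloor h^s\rfloor}/\sqrt{\log h}$. Its initial value and its
jumps tend to zero uniformly. By \eqref{eq:mart}, $\EE M_k^2\le C\log(2k)$, and
therefore
\[
\sum_k\frac{\EE Z_k^2}{k^2g_{k+1}^2}\le C,\qquad\text{while}\qquad
\frac1{\log h}\sum_{k\le h^s}g_k^{-2}\longrightarrow
v(s):=\int_0^se^{-\lambda u}\,du .
\]
The martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} shows
that $Y$ converges in law to $W\circ v$, locally uniformly. Note that
$v(2)/v(\infty)=1-e^{-2\lambda}$, so that
$\pi^{-1}\arcsin\sqrt{v(2)/v(\infty)}=\varphi(\lambda)$.

Let $2<s_1<s_2$. For large $h$, an $h$-low walk satisfies $Y\le Ch^{1-s_1/2}$ on
$[s_1,s_2]$. By \eqref{eq:levy},
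$\limsup\bar\rho_h\le\pi^{-1}\arcsin\sqrt{v(s_1)/v(s_2)}$. Letting $s_1\downarrow2$
and $s_2\to\infty$ gives $\limsup\bar\rho_h\le\varphi(\lambda)$.

For the lower bound we may assume $\lambda>0$. Let $0<s_1<2<s_2$ and $\delta>0$.
Since $as_1\to s_1/2<1$, with probability tending to one
\[
\max_{k\le h^{s_1}}Z_k\le Ch^{as_1}\sqrt{\log h}\,\sup_{s\le s_1}|Y(s)|\le h .
\]
By Doob's inequality,
\[
\PP\Bigl(\sup_{s\ge s_2}|Y(s)-Y(s_2)|\ge\delta\Bigr)
\le\frac{Ch^{-\eps s_2}}{\delta^2\eps\log h}
\longrightarrow\frac{Ce^{-\lambda s_2}}{\delta^2\lambda}.
\]
Outside these two exceptional events, the walk is $h$-tonic as soon as
$Y<-\delta$ on $[s_1,s_2]$. Letting $s_2\to\infty$, then $\delta\downarrow0$, then
$s_1\uparrow2$, we obtain $\liminf\rho_h\ge\varphi(\lambda)$. Finally,
$\rho_h\le\bar\rho_h$.
\end{proof}

\subsection{The critical parameters}

\begin{lemma}\label{lem:rho}
On $(3/4,1)$ the function $\rho$ is strictly decreasing, with limit $1/2$ at $3/4$
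and limit $0$ at $1$. On this interval,
\[
\sigma(p):=\PP(Z_k\le0\text{ for all }k\ge2)\ge c\,(1-p)(4p-3).
\]
\end{lemma}

\begin{proof}
The walk is symmetric after a zero and $|Z_k|\to\infty$, so
$\rho(p)=\frac12\PP(Z\text{ hits }0)$. As $M$ is bounded in $L^2$, optional
stopping gives
\begin{equation}\label{eq:stop}
M_k=\EE\bigl[M_\infty\mathbf 1_{\{Z_j\ne0\text{ for all }j\ge k\}}\mid Z_k\bigr].
\end{equation}
In particular, the walk avoids $0$ with positive probability from every nonzero
state.

Let $p<p'$ and generate the walks $Z,Z'$ with common uniform variables. They have
the same parity, so $Z\le Z'$ until $Z$ hits $0$. With probability $p'-p$ we have
$Z_2=0$ and $Z'_2=2$. This proves $\rho(p')<\rho(p)$.

Since $\rho_h\le\rho(p)\le1/2$, Proposition~\ref{prop:arcsine}(b) with arbitrarily
large $\lambda$ gives the limit at $3/4$. The event $\{Z_k=k\}$ has probability
$p^{k-1}$. Given this event, $M_k\ge c$ and the variance of $M_\infty$ is at most
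$Ck^{-\eps}/\eps$. Hence $\limsup_{p\uparrow1}\rho(p)\le C/k$ for every $k$.

Finally, $\PP(Z_2=0,Z_3=-1)=(1-p)/2$, and given this event $M_\infty^2$ has mean at
most $C/\eps$. The Cauchy--Schwarz inequality in \eqref{eq:stop}, with $k=3$, shows
that the walk then avoids $0$ with probability at least $c\eps$.
\end{proof}

Define
\[
p_G=\sup\bigl(\{3/4\}\cup\{p:\rho(p)>\rho_c\}\bigr),\qquad
\lambda_G=\begin{cases}-\log\cos(\pi\rho_c),&\rho_c<1/2,\\ \infty,&\rho_c\ge1/2.\end{cases}
\]
By Lemma~\ref{lem:rho}, $p_G<1$, and $p_G>3/4$ if and only if $\rho_c<1/2$. We
consider two regimes, with $G,\alpha,\gamma,v_0$ fixed, each having an
\emph{effective density} $\rho_*$.
\begin{itemize}
\item[(F)] The parameter $p$ is fixed and $t\to\infty$. Here $\rho_*=\rho(p)$.
\item[(W)] Along a sequence, $p\downarrow3/4$ and
$(4p-3)\log\log t\to\lambda\in(0,\infty)$. Here $\rho_*=\varphi(\lambda)$.
\end{itemize}
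In (F), $\rho_*>\rho_c$ for $3/4<p<p_G$, and $\rho_*<\rho_c$ for $p\le3/4$ or
$p>p_G$. In (W), $\rho_*-\rho_c$ has the sign of $\lambda-\lambda_G$. In both
regimes Proposition~\ref{prop:arcsine} gives
\begin{equation}\label{eq:eff}
\rho_h\to\rho_*\quad\text{and}\quad\bar\rho_h\to\rho_*
\qquad\text{whenever }\log h\sim\log\log t.
\end{equation}

\section{The silent phase}

We first bound the output of a neuron with a high barrier, and that of a finite
set of neurons, in terms of their input. Put $\kappa=\log(1+\gamma/D)$ and
$\nu=2+\log(1+1/\gamma)$.

\begin{lemma}\label{lem:io}
Condition on the walks, and let $t\ge0$ and $b,m\ge1$.

\emph{(a)} If $x$ is not $h$-low, then
$\PP\bigl(N_x(t)\ge e^{\sqrt h},\ N_{\partial\{x\}}(t)\le b\bigr)
\le b\,e^{-\kappa(\alpha h-v_0-1)}$.

\emph{(b)} If $A$ is finite, then
$\PP\bigl(N_A(t)>m,\ N_{\partial A}(t)\le b\bigr)\le2b\,e^{\nu|A|}/m$.
\end{lemma}

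\begin{proof}
(a) We may assume $\alpha h>v_0+1$. There is $k\le e^{\sqrt h}$ with $Z^x_k>h$, and
the $k$th spike of $x$ requires $V_x>\alpha h$. One of the first $b$ inputs to $x$
must therefore be followed by at least $\alpha h-v_0-1$ firing marks at neighbours
of $x$ before the next leak mark at $x$. Input times are stopping times, and
$e^{-\kappa}=D/(D+\gamma)$. A union bound gives the claim.

(b) Let $s_0=0$ and let $s_1<s_2<\cdots$ be the spike times in $\partial A$. Cut the
marks on $A$ after $s_j$ into consecutive groups of $|A|$ marks. Independently,
each group consists of one leak mark at every vertex of $A$ with probability
\[
|A|!\Bigl(\frac{\gamma}{|A|(1+\gamma)}\Bigr)^{|A|}
\ge\Bigl(\frac\gamma{e(1+\gamma)}\Bigr)^{|A|}.
\]
If such a group is completed before $s_{j+1}$, all potentials in $A$ vanish from
then until $s_{j+1}$. The mean number of spikes in $A$ during $(s_j,s_{j+1})$ is
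thus at most $|A|\,(e(1+\gamma)/\gamma)^{|A|}\le e^{\nu|A|}$. Sum over $0\le j\le b$
and apply Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:silent}
Let $\alpha,\gamma>0$ be arbitrary and assume \eqref{eq:init}.

\emph{(a)} If $p\le3/4$ or $p>p_G$, there are $c,C>0$ such that
\[
\PP(N_o(\infty)>m)\le Cm^{-c},\qquad m\ge1.
\]
In particular, almost surely every neuron fires finitely often.

\emph{(b)} In regime \emph{(W)} with $\lambda<\lambda_G$, there are $c,C>0$ such
that $\PP(N_o(t)>m)\le Cm^{-c}$ for all $m\ge1$ and all sufficiently late terms
$(p,t)$ of the sequence.
\end{theorem}

\begin{proof}
Fix $\bar\rho\in(\rho_*,\rho_c)$ and let $\mu$ be its constant in \eqref{eq:AV}.
Choose an integer $q\ge2$ with $\mu(q-1)\ge2\log D+1$, and set
\[
w=2\log D+\nu q+2,\qquad w'=\frac{2q\log D+wq+1}{\kappa\alpha}.
\]
Let $R_j=q^j$, $h_j=w'R_j$ and
\[
E_j=\{N_x(t)\le e^{wR_j}\text{ for all }x\in B_{R_j}\}.
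\]

\medskip\noindent\textbf{Step 1: Descent by one scale.}
We claim that, for $j$ larger than a constant and uniformly in $p$ and $t$,
\begin{equation}\label{eq:descent}
\bar\rho_{h_j}\le\bar\rho\quad\Longrightarrow\quad
\PP(E_{j+1}\setminus E_j)\le Ce^{-R_j}.
\end{equation}
Write $R=R_j$, $h=h_j$ and $s=(q-1)R$. Except with probability
$D^{2R}e^{-\mu s}\le e^{-R}$, every cluster of $h$-low neurons meeting $B_R$ has
fewer than $s$ vertices. The boundaries of these clusters then lie in $B_{qR-1}$.

On $E_{j+1}$, each neuron of $B_{qR-1}$ receives at most $De^{wqR}$ inputs by time
$t$. By Lemma~\ref{lem:io}(a), outside a part of $E_{j+1}$ of probability
\[
CD^{2qR}e^{wqR}e^{-\kappa\alpha w'R}=Ce^{-R},
\]
every neuron of $B_{qR-1}$ that is not $h$-low fires fewer than $e^{\sqrt h}$
times by time $t$. For large $j$ this is less than $e^{wR}$.

Each of the above clusters $A$ then has $N_{\partial A}(t)\le Dse^{\sqrt h}$. By
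Lemma~\ref{lem:io}(b), the probability that this holds while one of them has
$N_A(t)>e^{wR}$ is at most
\[
D^{2R}\cdot2Dse^{\sqrt{w'R}}e^{\nu s-wR}\le Ce^{-R}.
\]
This proves \eqref{eq:descent}.

\medskip\noindent\textbf{Step 2: The relevant scales are subcritical.}
There is $h_0$ such that $\bar\rho_h\le\bar\rho$ for all $h\in[h_0,w'\log t]$. In
case (a) this holds for every $t$, by Proposition~\ref{prop:arcsine}(a). In case
(b) it holds for all late terms of the sequence. Otherwise there would be a
subsequence and values $h\to\infty$ with $\bar\rho_h>\bar\rho$ and
$(4p-3)\log h\to\lambda'\le\lambda$, contradicting
Proposition~\ref{prop:arcsine}(b).

\medskip\noindent\textbf{Step 3: Conclusion.}
If $R_j\ge\log t$, Markov's inequality gives
$\PP(E_j^c)\le D^{2R_j}te^{-wR_j}\le e^{-R_j}$. If $R_j<\log t$ and $j$ exceeds a
constant $j_0$, then \eqref{eq:descent} applies. Summing over scales yields
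$\PP(E_j^c)\le Ce^{-R_j}$ for all $j>j_0$, uniformly in $t$. For large $m$, choose
$j$ with $e^{wR_j}\le m<e^{wqR_j}$. Then $\PP(N_o(t)>m)\le Cm^{-1/(wq)}$. In case
(a), let $t\to\infty$.
\end{proof}

\section{Nucleation}

A neuron $x$ is \emph{settled} at time $t$ if $Z^x_k\le0$ for all $k\ge K_x(t)$. It
then has threshold zero forever. An $h$-tonic neuron is settled once it has fired
$h^3$ times. An edge $\{x,y\}$ is \emph{live} if $x$ and $y$ are settled and
$V_x+V_y>0$.

A live edge remains live until a leak mark occurs at one of its endpoints, since
a spike of either endpoint excites the other. During this period $V_y>0$ just
after every firing mark at $x$, and conversely. Consequently, if firing marks
occur at $x,y,x$ in this order, not necessarily consecutively, then both neurons
fire.

A \emph{route} of length $\ell$ is a sequence $x_0,\dots,x_\ell$ of successively
adjacent vertices in which no vertex occurs more than $D+1$ times. Its edges are
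$e_i=\{x_{i-1},x_i\}$. This section and Lemma~\ref{lem:io} use only that the graph
has degree $D$, so they also apply to tori.

\subsection{Comparison with oriented percolation}

Consider the sites $(i,k)\in\ZZ^2$ with $i+k$ even, with oriented steps
$(i,k)\to(i\pm1,k+1)$. A path is open if all its sites are open. By parity, two
paths that exchange their order must meet. For integer intervals $I$ and $J$, call
the box $I\times J$ \emph{good} if
\begin{itemize}
\item it contains an open path from its first row to its last, called a
\emph{spine};
\item any $2|I|$ consecutive rows of it contain an open crossing from the left
column to the right column, and one from right to left.
\end{itemize}

\begin{lemma}\label{lem:op}
\emph{(a)} There are absolute constants $\delta,c,C>0$ such that, if sites are open
independently with probability $1-\delta$, then $I\times J$ is good with
probability at least $1-C|J|e^{-c|I|}$.

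\emph{(b)} Let $\zeta,\zeta'$ be open paths running through the same $2|I|$
consecutive rows of a good box. Within these rows of the box, open paths join the
first site of $\zeta$ to the right column and to the last site of $\zeta'$.
\end{lemma}

\begin{proof}
(a) We use the contour estimate of \cite[Sections 10 and 11]{Dur}: for small
$\delta$, with probability at least $1-Ce^{-ck}$, an open path joins
$(-\infty,0]\times\{0\}$ to $[0.9k,\infty)\times\{k\}$. We may assume that $n=|I|$
is large. Translates and reflections of this event with $k=\lfloor3n/2\rfloor$
provide all the crossings.

For the spine, take $k=4\lfloor n/8\rfloor$ and translate the box so that
$I\supset[-0.1k,1.1k]$. A path as above lies in $[j-0.1k,j]$ at row $j$. For each
integer $u$, ask for such a path moving from near $0$ to near $k$ during the rows
$[uk,(u+1)k]$, and for a reflected one moving from near $k$ to near $0$ during
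$[(u+\frac12)k,(u+\frac32)k]$. Consecutive paths exchange their order on their
common rows, so they can be concatenated. At most $C|J|$ of them are needed.

(b) A left-to-right crossing meets $\zeta$, which gives the first claim. The second
is clear if $\zeta$ and $\zeta'$ meet. Otherwise one stays to the left of the
other, and the crossing in the appropriate direction meets first $\zeta$ and then
$\zeta'$.
\end{proof}

Given a route and $T>0$, declare $(i,k)$ open, for $1\le i\le\ell$ and $k\ge1$, if
the following holds during $(kT,(k+1)T]$. There is no leak mark at those of
$x_{i-2},\dots,x_{i+1}$ that are defined, and there are firing marks at
$x_{i-1},x_i,x_{i-1}$ in this order. This event has probability at least
$e^{-4\gamma T}(1-e^{-T/3})^3$. The events have a dependency graph of degree at
most $16(D+1)$. By \cite{LSS}, we can fix $T=T(D)$ and then
\[
\gamma_0=\gamma_0(D)\in(0,1]
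\]
such that, for $\gamma\le\gamma_0$, the open sites dominate independent percolation
of density $1-\delta$. They are independent of $\cF_T$.

Call the site $(i,k)$ live if $e_i$ is live at time $kT$. If it is live and open,
both endpoints of $e_i$ fire during $(kT,(k+1)T]$. This gives the following rule.
\begin{equation}\label{eq:rule}
\parbox{0.85\textwidth}{If $x_0,\dots,x_n$ are settled at time $kT$, then every open
path in $[1,n]\times[k,\infty)$ that starts at a live site consists of live sites.}
\end{equation}

\subsection{Growth of a nucleus}

\begin{lemma}\label{lem:growth}
Let $\gamma\le\gamma_0$ and let $h\ge2$ be an integer. There is an integer
$Q\le h^{C_1h}$, with $C_1=C_1(\alpha,D)$, such that the following holds.
Condition on $\cF_T$, and consider a route of length $\ell\ge n_0$, made of
$h$-tonic neurons, whose first $n_0$ edges are live at time $T$. Let
$k\ge5\ell^3Q$ and $1\le m\le\ell$ be integers. Except with probability
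\[
CQe^{-cn_0}+Cke^{-c\ell},
\]
the whole route is settled at time $kT$. Except with an additional probability
$Ce^{-cm}$, one of its last $m$ edges is live at time $kT$. The constants $c,C$ are
absolute.
\end{lemma}

\begin{proof}
\textbf{Step 1: Forcing one spike.}
Suppose that at time $jT$ the edge $e_n$ is live and $x_{n+1}$ is not settled. Then
$x_{n-1},x_n,x_{n+1}$ are distinct. Call this a \emph{trial}. It \emph{succeeds} if
the only marks at these three neurons during $(jT,(j+1)T]$ are
$\lfloor\alpha h\rfloor+1$ successive pairs of firing marks at $x_{n-1},x_n$,
followed by a firing mark at $x_{n+1}$. In that case $x_n$ fires more than
$\alpha h$ times, and so $x_{n+1}$ fires. Given $\cF_{jT}$, success has probability
\[
q=e^{-3(1+\gamma)T}\,T^b/b!,\qquad b=2\lfloor\alpha h\rfloor+3.
\]
Set $Q=\lceil2h^3/q\rceil$. Then $Q\le h^{C_1h}$.

\medskip\noindent\textbf{Step 2: Settling the route.}
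Let $k_{n_0}=1$ and $k_{n+1}=k_n+2n(nQ+1)$, so that $k_{\ell+1}\le k$. Consider the
boxes
\[
\Gamma_n=[1,n]\times[k_n,k_{n+2}]\quad(n_0\le n<\ell),\qquad
\Gamma_\ell=[1,\ell]\times[k_\ell,k].
\]
For $n_0\le n<\ell$, let $F_n$ be the event that there are at least $nQ$ trials at
$e_n$ with $k_n\le j<k_{n+1}$, and that fewer than $h^3$ of the first $nQ$ succeed.
Since $nQq\ge2nh^3$, Chernoff's bound gives $\PP(F_n)\le e^{-n/4}$. By
Lemma~\ref{lem:op}(a), all the boxes are good and no $F_n$ occurs, except with
probability
\[
\sum_{n\ge n_0}\bigl(Cn^2Qe^{-cn}+e^{-n/4}\bigr)+Cke^{-c\ell}.
\]
This is of the stated form. Work on the good event, and choose a spine $\zeta_n$ of
each $\Gamma_n$.

We show by induction that $x_0,\dots,x_n$ are settled at time $k_nT$ and that
$\zeta_n$ is live from row $k_n+2n$ onward. For $n=n_0$ this follows from the
hypothesis and \eqref{eq:rule}. Assume it for some $n<\ell$. The rows
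$[k_n+2n,k_{n+1})$ split into $nQ$ groups of $2n$ rows. By Lemma~\ref{lem:op}(b)
and \eqref{eq:rule}, each group contains a row at which $e_n$ is live. If $x_{n+1}$
were not settled at time $k_{n+1}T$, all these rows would be trials and fewer than
$h^3$ trials would succeed, so $F_n$ would occur. Hence $x_{n+1}$ is settled at that
time. Now apply Lemma~\ref{lem:op}(b) to $\zeta_n$ and $\zeta_{n+1}$ in the first
$2(n+1)$ rows of $\Gamma_{n+1}$. Together with \eqref{eq:rule}, this completes the
induction.

\medskip\noindent\textbf{Step 3: Activity near the end of the route.}
Let $u_j=j(j+1)$ and
\[
\Gamma'_j=(\ell-j,\ell]\times[k-u_{j+1},k]\quad(m\le j<\ell),\qquad
\Gamma'_\ell=\Gamma_\ell .
\]
The new boxes are all good except with probability
$\sum_{j\ge m}Cj^2e^{-cj}$, which is exponentially small in $m$. Let $\zeta'_j$ be
their spines, with $\zeta'_\ell=\zeta_\ell$. Since $k-u_\ell\ge k_\ell+2\ell$, the
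path $\zeta'_\ell$ is live from row $k-u_\ell$ onward. Suppose that $j>m$ and that
$\zeta'_j$ is live from row $k-u_j$ onward. Lemma~\ref{lem:op}(b), applied to the
$2j$ rows $[k-u_j,k-u_{j-1})$ of $\Gamma'_j$, shows that $\zeta'_{j-1}$ is live from
row $k-u_{j-1}$ onward. Hence the last site of $\zeta'_m$ is live.
\end{proof}

\subsection{Existence of a nucleus}

From now on, unless stated otherwise,
\[
h=\Bigl\lfloor\frac{\log t}{(\log\log t)^4}\Bigr\rfloor,\qquad
\cT=\{x:x\text{ is $h$-tonic}\}.
\]
By \eqref{eq:eff}, $\cT$ is a Bernoulli set whose density tends to $\rho_*$.

\begin{proposition}\label{prop:ignite}
Let $\gamma\le\gamma_0$, and consider regime \emph{(F)} with $3/4<p<1$ or regime
\emph{(W)}. There are absolute constants $c_2,c,C>0$ with the following property.
Condition on $\cT$, and take a route in $\cT$ of length $\ell\ge t^{1/5}$ and
integers $k\in[\ell^4,e^{c_2\ell}]$ and $m\in[1,\ell/2]$. Then at time $kT$:
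\begin{itemize}
\item the last neuron of the route is settled with probability $1-o(1)$;
\item one of its last $m$ edges is live with probability at least
$1-Ce^{-cm}-o(1)$.
\end{itemize}
The terms $o(1)$ are uniform in $\cT$, the route, $k$ and $m$.
\end{proposition}

\begin{proof}
Call $x$ a \emph{starter} if $Z^x_k\le0$ for all $k\ge2$, and $x$ has a firing mark
but no leak mark in $(0,T]$. By \eqref{eq:init}, a starter fires at its first
firing mark and is settled afterwards. An edge between two starters is live at
time $T$, as one sees from the last spike of its endpoints. Starters are
$h$-tonic. Given $\cT$, its elements are therefore starters independently, each
with probability at least $\sigma'=e^{-T}(1-e^{-T})\sigma(p)$.

Let $n_0=\lceil\log t/(\log\log t)^2\rceil$. By Lemma~\ref{lem:rho},
$\log(1/\sigma')=O(\log\log\log t)$, and so $(\sigma')^{n_0+1}=t^{-o(1)}$. Cut the
first half of the route into stretches of $n_0+1$ consecutive entries. Each shares
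vertices with at most $(D+1)(n_0+1)$ stretches, so we can select $\ell\,t^{-o(1)}$
vertex-disjoint ones. With probability $1-o(1)$, one of these consists of starters.

Delete the part of the route before that stretch and apply
Lemma~\ref{lem:growth}. The remaining length lies in $[\ell/2,\ell]$. Since
$\log Q=O(h\log h)=o(n_0)$, we have $Qe^{-cn_0}\to0$ and $5\ell^3Q\le\ell^4$ for
large $t$. Finally, $ke^{-c\ell/2}\to0$ if $c_2$ is small enough.
\end{proof}

\section{The active phase}

\begin{theorem}\label{thm:active}
Let $\rho_c<1/2$ and $0<\gamma\le\gamma_0(D)$. Let $\alpha>0$ be arbitrary and
assume \eqref{eq:init}.

\emph{(a)} Let $3/4<p<p_G$ and $\cT_\infty=\{x:Z^x_k\to-\infty\}$. Then, as
$t\to\infty$,
\[
\PP\bigl(V_x(t)\ne\overline V^{\cT_\infty}_x(t)\bigr)\longrightarrow0
\quad\text{for every }x,\qquad
\beta(t)\longrightarrow\beta_\infty(\rho(p)).
\]

\emph{(b)} In regime \emph{(W)} with $\lambda>\lambda_G$,
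\[
\boxed{\frac{\EE N_o(t)}{t}\longrightarrow
\beta_\infty\Bigl(\frac1\pi\arccos(e^{-\lambda})\Bigr).}
\]

In both cases the limiting rate satisfies
$0<c_D\,\theta(\rho_*)\le\beta_\infty(\rho_*)\le\theta(\rho_*)$, where $c_D$ depends
only on $D$.
\end{theorem}

\begin{proof}
In both cases $\rho_*>\rho_c$. We use the dual in $\cT$ and write
$\eta_s=\eta^{\cT}_s$. Let $\mathcal I$ be the event that the cluster of $o$ in
$\cT$ is infinite. Put $\ell=\lceil t^{1/5}\rceil$ and $U=[t^{9/10},t]$. Upper
limits without a subscript are taken in the regime under consideration.

\medskip\noindent\textbf{Step 1: A long-lived dual implies activity.}
We prove that
\begin{equation}\label{eq:lower}
\lim_{s\to\infty}\limsup\,\sup_{u\in U}\PP\bigl(\eta_s(u)=1,\ f_o(u)=0\bigr)=0.
\end{equation}
The events $\{\eta_s(u)=1\}$ and $\mathcal I$ increase with $\cT$, and $\beta_s$ and
$\theta$ are continuous at $\rho_*$. By the monotone coupling of Bernoulli sets,
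$\PP(\eta_s(u)=1,\mathcal I^c)$ converges to its value at density $\rho_*$. That
value tends to zero as $s\to\infty$. We may therefore work on $\mathcal I$.

Fix integers $m,j,R$ and let $s\ge(j+1)T$. Put $k=\lfloor u/T\rfloor$, and inspect
the dual from $(o,u)$ at the times $kT,(k-1)T,\dots,(k-j)T$, in this order. If it
contains a vertex $y_0$ at one inspection, choose a self-avoiding path
$y_0,\dots,y_m$ in $\cT$. With a probability $q_m>0$ depending only on $m,T,\gamma$,
the only marks on this path before the next inspection are firing marks at
$y_1,\dots,y_m$, read in this order. The dual then contains the whole path. Thus,
on $\mathcal I\cap\{\eta_s(u)=1\}$ and except with probability $(1-q_m)^j$, the dual
contains a self-avoiding path $\Pi$ with $m$ edges at some inspection. Let $k'T$ be
the first such inspection.

Condition on $\cT$, on $k'$ and on the marks after time $k'T$. The state at time
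$k'T$ keeps its conditional law given $\cT$. Since $\Pi$ lies in an infinite
cluster, we can prefix it with a self-avoiding path in $\cT$ to form a route of
length $\ell$. By Proposition~\ref{prop:ignite}, some vertex of $\Pi$ has positive
potential at time $k'T$, except with probability $Ce^{-cm}+o(1)$.

The same proposition shows that, with probability $1-o(1)$, all vertices of $B_R$
lying in infinite clusters of $\cT$ are settled at time $(k-j)T$. The dual stays in
$B_R$ back to that time, except with probability $(D(j+1)T)^R/R!$.

On these events, the property that the dual contains a neuron of positive
potential propagates forward from time $k'T$ to time $u$. Indeed, a mark at another
neuron neither lowers the potential of such a neuron nor changes its membership.
A mark at the neuron itself must be a firing mark, with a neighbour in the dual
just after the mark. The neuron is settled, so it fires and excites that
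neighbour. Hence $V_o(u)>0$, and $f_o(u)=1$ because $o$ is settled. Letting
$R\to\infty$, then $j\to\infty$, then $m\to\infty$ proves \eqref{eq:lower}.

\medskip\noindent\textbf{Step 2: Exceptional spikes are rare.}
Call a spike \emph{exceptional} if it is emitted by a neuron that is outside $\cT$
or not yet settled. Let $\chi(u)$ be the probability that $o$ is active at time $u$
and is such a neuron. This is the mean rate of exceptional spikes. We claim that
\begin{equation}\label{eq:exc}
\sup_{t/2\le u\le t}\chi(u)\to0\quad\text{in case (a)},\qquad
\frac1t\int_0^t\chi(u)\,du\to0\quad\text{in case (b)}.
\end{equation}

In case (a), settled neurons almost surely belong to $\cT_\infty$. Therefore, for
all $k,w\ge1$,
\begin{align*}
\chi(u)\le{}&\PP(o\in\cT_\infty\setminus\cT)+\PP(f_o(u)=1,\ K_o(u)\le k)
+\PP(V_o(u)>\alpha w)\\
&+\PP(Z_j<w\text{ and }Z_i>0\text{ for some }i\ge j>k).
\end{align*}
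The first term tends to zero. An active neuron fires before its next leak mark
with probability $1/(1+\gamma)$. So the second term is at most $1+\gamma$ times the
probability that one of the first $k$ spikes of $o$ occurs in $(u,\infty)$, and this
tends to zero as $u\to\infty$. The potential $V_o(u)$ is at most $v_0$ plus the
number of neighbouring firing marks since the last leak mark at $o$, which is
geometric. So the third term is small for large $w$, uniformly in $u$. For fixed
$w$, the fourth term tends to zero as $k\to\infty$, because $Z$ tends to $+\infty$
or to $-\infty$.

In case (b), let $\bar h=3\log t/(\kappa\alpha)$. A neuron of $\cT$ emits at most
$h^3$ exceptional spikes. Suppose instead that $o$ is not $\bar h$-low. By
Lemma~\ref{lem:io}(a) with $b=t^2$, and Markov's inequality for
$N_{\partial\{o\}}(t)$, it fires fewer than $e^{\sqrt{\bar h}}=o(t)$ times by time
$t$, except with probability $C/t$. The remaining possibility has probability
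$\bar\rho_{\bar h}-\rho_h$, which tends to zero by \eqref{eq:eff}. The number of
exceptional spikes of $o$ by time $t$, divided by $t$, thus tends to zero in
probability. It is bounded in $L^2$, so \eqref{eq:exc} follows.

\medskip\noindent\textbf{Step 3: Activity implies a long-lived dual.}
Let $u\ge s$. Suppose that $o\in\cT$ is settled and active at time $u$, that the
dual stays in $B_R$ back to time $u-s$, and that $B_{R+1}$ emits no exceptional
spike during $(u-s,u]$. We claim that throughout this interval the dual contains a
settled neuron of positive potential.

Let $y$ be such a neuron just after a mark. It was settled before the mark, since
it emits no exceptional spike. The mark is not at $y$, as that would leave $V_y=0$.
So either $y$ has the same property just before the mark, or a neighbour of $y$
fires at the mark. In the second case this neighbour is in $\cT$, is settled, has
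positive potential just before the mark, and enters the dual. This proves the
claim, and hence
\begin{equation}\label{eq:upper}
\PP\bigl(f_o(u)=1,\ \eta_s(u)=0\bigr)\le
\chi(u)+|B_{R+1}|\int_{u-s}^u\chi(v)\,dv+\frac{(Ds)^R}{R!}.
\end{equation}

\medskip\noindent\textbf{Step 4: Identification of the limits.}
In case (b), \eqref{eq:lower}--\eqref{eq:upper} give
\[
\lim_{s\to\infty}\limsup\frac1t\int_0^t\PP\bigl(f_o(u)\ne\eta_s(u)\bigr)\,du=0.
\]
Moreover $\EE\eta_s(u)=\beta_s(\rho_h)\to\beta_s(\rho_*)$, which decreases to
$\beta_\infty(\rho_*)$ as $s\to\infty$. This proves the convergence in (b).

In case (a), the same estimates give
$\lim_{s\to\infty}\limsup\PP(f_o(t)\ne\eta_s(t))=0$. The sets $\cT$ increase almost
surely to $\cT_\infty$, so $\PP(\eta_s(t)\ne\eta_s^{\cT_\infty}(t))\to0$ for fixed
$s$. Therefore
\[
\PP\bigl(f_o(t)\ne\eta_\infty^{\cT_\infty}(t)\bigr)\longrightarrow0,
\]
and $\beta(t)\to\beta_\infty(\rho(p))$. Integrate over $[t-s,t]$ and use
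transitivity. With probability tending to one, the reinforced network and the
stationary diluted network have the same spikes in $B_1$ during $[t-s,t]$. Their
potentials at $o$ then agree at time $t$ if $o$ has a leak mark in this interval,
which has probability $1-e^{-\gamma s}$. Let $s\to\infty$.

\medskip\noindent\textbf{Step 5: Positivity.}
Fix $m$ with $Ce^{-cm}\le1/2$ in Proposition~\ref{prop:ignite}. On $\mathcal I$
there is a route of length $\ell$ in $\cT$ ending at $o$. Hence, for $u\in U$, the
ball $B_m$ contains an active neuron at time $\lfloor u/T\rfloor T$ with
probability at least $\theta(\rho_h)/2-o(1)$. An active neuron stays active until
its next mark. By transitivity,
\[
\beta(u)\ge\frac{e^{-2T}}{2D^{2m}}\,\theta(\rho_*)-o(1),\qquad u\in U.
\]
With Step 4, this gives $\beta_\infty(\rho_*)\ge c_D\theta(\rho_*)$.
\end{proof}

\begin{corollary}
Assume \eqref{eq:init}. On $\ZZ$ and $\ZZ^2$, almost surely every neuron fires
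finitely often, for all $p\in[0,1]$ and $\alpha,\gamma>0$. On $G=\ZZ^d$ with
$d\ge3$ we have $3/4<p_G<1$. If moreover $\gamma\le\gamma_0(2d)$ and $p\ne p_G$,
then for every $\alpha>0$
\[
\PP(N_o(\infty)=\infty)>0\quad\Longleftrightarrow\quad3/4<p<p_G .
\]
For these $d$ and $\gamma$, the limiting firing rate is zero at $p=3/4$ and stays
bounded away from zero as $p\downarrow3/4$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:silent} and~\ref{thm:active} with the bounds on
$\rho_c$ for $\ZZ^d$. If $N_o(\infty)<\infty$ almost surely, then
$\beta(t)\le(1+\gamma)\PP(o\text{ fires after }t)\to0$. As $p\downarrow3/4$, we have
$\theta(\rho(p))\to\theta(1/2)>0$.
\end{proof}

\section{Extinction times of finite networks}

We finally consider the torus $(\ZZ/L\ZZ)^d$ with $n=L^d$ neurons, which is the
higher-dimensional version of the ring in \cite{NPS}. Let $\tau_n$ be the first
time at which all potentials vanish.

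\begin{theorem}\label{thm:torus}
Let $d\ge3$, $G=\ZZ^d$ and $\alpha>0$, and assume \eqref{eq:init}. Let $L\to\infty$,
either with $p$ fixed, or with $p\downarrow3/4$ and
$(4p-3)\log\log n\to\lambda\in(0,\infty)$.

\emph{(a)} Suppose that $p\le3/4$ or $p>p_G$ in the first case, and that
$\lambda<\lambda_G$ in the second. Then for every $\gamma>0$ there is $C$ such that
$\PP(\tau_n\le n^C)\to1$.

\emph{(b)} Suppose that $3/4<p<p_G$ in the first case, and that $\lambda>\lambda_G$
in the second. Then for $0<\gamma\le\gamma_0(2d)$ there are $c,C>0$ such that
$\PP(e^{cn}\le\tau_n\le e^{Cn})\to1$.
\end{theorem}

\begin{proof}
These are the regimes (F) and (W) with $n$ in place of $t$.

(a) Fix $\bar\rho\in(\rho_*,\rho_c)$, with constant $\mu$ in \eqref{eq:AV}. Put
\[
w=7+\frac{2\nu}\mu,\qquad\bar h=\frac{w+4}{\kappa\alpha}\log n,\qquad
s=\Bigl\lceil\frac{2\log n}\mu\Bigr\rceil .
\]
By \eqref{eq:eff}, $\bar\rho_{\bar h}\le\bar\rho$ for large $n$. Each of the
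following statements fails with additional probability $O(1/n)$.
\begin{enumerate}
\item All clusters of $\bar h$-low neurons have fewer than $s$ vertices. Here
\eqref{eq:AV} applies because balls of radius $s$ in the torus and in $\ZZ^d$ are
isomorphic.
\item The network emits at most $n^{w+2}$ spikes by time $n^w$, by Markov's
inequality.
\item Every neuron that is not $\bar h$-low fires at most $e^{\sqrt{\bar h}}\le n$
times by then, by Lemma~\ref{lem:io}(a) with $b=n^{w+2}$.
\item Every $\bar h$-low cluster emits at most $n^{w-3}$ spikes by then, by
Lemma~\ref{lem:io}(b) with $b=n^2$.
\end{enumerate}
There are then at most $n^{w-2}$ spikes by time $n^w$. Hence one of the intervals
$(jn,(j+1)n]\subset[0,n^w]$ contains no spike. Except with probability
$n^we^{-\gamma n}$, each of these intervals contains a leak mark at every neuron.
So $\tau_n\le n^w$.

(b) The density of $\cT$ tends to $\rho_*>\rho_c$. Supercritical site percolation
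in a box of $n$ vertices has a cluster of at least $cn$ vertices with probability
tending to one \cite{PP}. The depth-first tour of a spanning tree of such a
cluster is a route of length $\ell\ge cn$. Proposition~\ref{prop:ignite}, with
$m=\lfloor\ell/2\rfloor$ and $k=\lfloor e^{c_2\ell}\rfloor$, gives a live edge at
time $kT$ with probability tending to one. For the upper bound, each unit time
interval contains no firing mark and a leak mark at every neuron with probability
$(e^{-1}(1-e^{-\gamma}))^n$, independently.
\end{proof}

\section{Discussion}

Permanent threshold memory does not rule out self-sustained activity. When
$\rho_c<1/2$ and the leakage is small, the active phase has a stationary law for
the potentials and spike trains, although the counters of the persistently firing
neurons diverge. This is compatible with the obstruction found in \cite{NPS},
which concerns the full state $(V,S,K)$. The limit depends on the reinforcement
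only through $\rho(p)$, so the coefficient $\alpha$ affects only the transient.

That transient can be extremely long. For the regular tree of degree four,
$\lambda_G=\log2$. For $\ZZ^3$, the numerical value $\rho_c\approx0.3116$ gives
$\lambda_G\approx0.58$. Just above $p=3/4$, persistent activity appears only at
times, or on tori only at sizes, of the form
$\exp\exp((\lambda_G+o(1))/(4p-3))$. A simulation may therefore show extinction at
parameters for which the infinite network is eventually active.

Two questions remain open. We do not decide the boundary cases $p=p_G>3/4$ and
$\lambda=\lambda_G$. Also, the results on the active phase require
$\gamma\le\gamma_0(D)$, whereas those on the silent phase hold for every
$\gamma>0$. Some restriction is necessary, since
$\frac{d}{dt}\PP(V_o(t)>0)\le(D-1-\gamma)\PP(V_o(t)>0)$. We expect, but have not
proved, that the convergence in Theorem~\ref{thm:active} holds throughout the
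interior of the region where $\beta_\infty(\rho_*)>0$.

\end{document}
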